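# A short proof of strong convergence of the inertial projection and contraction method with viscosity for monotone Lipschitz variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Thong, Vinh and Cho proved that their inertial projection and contraction method with a viscosity step converges strongly for every solvable, monotone and Lipschitz continuous variational inequality in a real Hilbert space. We give a short, self-contained proof under their conditions on the parameters, one of which is not needed. At each step, either the distance to the selected solution shrinks by a prescribed factor, or the new iterate satisfies an inequality of Browder's type. This alternative removes the preliminary proof of boundedness, the recursion for squared distances and the auxiliary lemmas on real sequences.

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. Given $A:H\to H$, the *variational inequality problem* **(VIP)** asks for $x^*\in C$ with

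$$\langle Ax^*,x-x^*\rangle\ge 0,\quad \forall x\in C. \tag{1}$$

We write $VI(C,A)$ for the set of such points.

When $A$ is monotone and $L$-Lipschitz continuous, a classical method for (1) is the extragradient method of Korpelevich [8], which projects twice onto $C$ at each step. The projection and contraction method of He [6] and Sun [15] projects only once:

$$\begin{cases} y_n=P_C(x_n-\lambda Ax_n),\\ x_{n+1}=x_n-\theta_n\big(x_n-y_n-\lambda(Ax_n-Ay_n)\big).\end{cases}$$

Here $\lambda\in(0,1/L)$ and $\theta_n$ is an explicit step length. Dong et al. [4] added inertia and obtained weak convergence. Thong, Vinh and Cho [16] then added the viscosity step of Moudafi [12], which averages with a contraction $f$ using weights $\beta_n$. Their Theorem 1 gives strong convergence to the point $p=P_{VI(C,A)}f(p)$.

The difficulty is that $a_n=\|x_n-p\|$ need not decrease. The proof in [16] bounds the iterates by induction, derives two recursions for $a_n^2$, and runs a weak compactness argument twice. If $a_n$ eventually decreases, it concludes with the lemma on recursive inequalities found in Xu [17]. Otherwise it uses the subsequence lemma of Maingé [10]. Weak limits are identified through a lemma of Kraikaew and Saejung [9].

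There are several ways to shorten arguments of this kind. The lemmas of Saejung and Yotkaew [13] and of He and Yang [7] package both cases in one statement about real sequences. A related scalar lemma is used by Barros et al. [2, Lemma 3.1], and Aoyama and Kohsaka [1] give a general viscosity theorem for sequences of quasinonexpansive mappings. Quoting such a result moves part of the work into its proof. The most economical complete argument we know absorbs the descent term into the forcing term of a single recursion; see Sulaver [14, Lemmas 2.1 and 2.2] for a recent version, written for a different iteration. That argument still needs a global bound on the iterates, a recursion for $a_n^2$, and a convergence lemma for the recursion.

In this paper we prove the theorem of [16] without these three ingredients. For a suitable constant $\gamma>0$, we examine only the indices at which

$$a_{n+1}>(1-\gamma\beta_n)a_n .$$

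At these indices, $x_{n+1}$ satisfies, up to a vanishing error, the inequality that underlies Browder's theorem on implicit approximants [3] and its viscosity version [18]. This inequality gives both boundedness and convergence along these indices. All other steps contract the distance by definition and need no analysis.

The idea of returning to the last exceptional index is due to Maingé [10], whose exceptional indices are those with $a_{n+1}>a_n$. The estimates for one projection and contraction step are also known [4, 6, 16], and we prove them again. Our contribution is the factor $1-\gamma\beta_n$ in the choice of indices and the shorter proof that results. To our knowledge, this argument has not appeared before.

Section 2 lists the basic facts that we use. Section 3 contains the algorithm and the proof. Section 4 gives two small examples, and Section 5 concludes.

## 2 Preliminaries

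An operator $A:H\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in H$. It is *$L$-Lipschitz continuous* if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in H$.

The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive and satisfies (see [5])

$$\langle x-P_Kx,\;v-P_Kx\rangle\le0,\quad\forall x\in H,\ v\in K. \tag{2}$$

We use three more textbook facts: Banach's contraction principle, the weak closedness of closed convex sets, and the existence of a weakly convergent subsequence in every bounded sequence of $H$.

**Lemma 1** (Minty [11]) *Let $A$ be monotone and continuous. A point $z\in C$ belongs to $VI(C,A)$ if and only if*

$$\langle Av,z-v\rangle\le0,\quad\forall v\in C.$$

*In particular, $VI(C,A)$ is closed and convex.*

*Proof* If $z\in VI(C,A)$, then $\langle Av,z-v\rangle\le\langle Az,z-v\rangle\le0$. Conversely, take $v=z+t(x-z)$ with $x\in C$ and $t\in(0,1]$. This gives $\langle A(z+t(x-z)),x-z\rangle\ge0$, and we let $t\to0$. The last assertion holds because each condition $\langle Av,z-v\rangle\le0$ defines a closed convex set of points $z$. □

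## 3 Main results

Our standing assumptions are those of [16]: $A:H\to H$ is monotone and $L$-Lipschitz continuous, $VI(C,A)\neq\emptyset$, and $f:H\to H$ is $\kappa$-Lipschitz continuous with $\kappa\in[0,1)$.

**Algorithm 1** ([16])

**Initialization:** Fix $\lambda\in(0,1/L)$, $\alpha>0$ and $x_0,x_1\in H$. Take $\beta_n\in(0,1)$ and $\epsilon_n\ge0$ with

$$\beta_n\to0,\qquad\sum_{n=1}^\infty\beta_n=\infty,\qquad \frac{\epsilon_n}{\beta_n}\to0. \tag{3}$$

**Step 1.** For $n\ge1$, let $\alpha_n=\min\{\alpha,\epsilon_n/\|x_n-x_{n-1}\|\}$, with $\alpha_n=\alpha$ if $x_n=x_{n-1}$. Put

$$w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad y_n=P_C(w_n-\lambda Aw_n).$$

**Step 2.** Put

$$d_n=w_n-y_n-\lambda(Aw_n-Ay_n),\qquad \theta_n=(1-\lambda L)\frac{\|w_n-y_n\|^2}{\|d_n\|^2},$$

with $\theta_n=0$ if $d_n=0$, and

$$z_n=w_n-\theta_nd_n,\qquad x_{n+1}=\beta_nf(x_n)+(1-\beta_n)z_n.$$

Return to Step 1 with $n+1$ in place of $n$.

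*Remark 1* In [16] the algorithm stops if $y_n=w_n$, in which case $y_n$ solves (1) by (2). We let it continue. We also omit the condition $\sum\epsilon_n<\infty$, which is assumed in [16] but is not needed in that proof either. Every infinite sequence generated by the algorithm of [16] is therefore generated by Algorithm 1.

**Lemma 2** *For all $n\ge1$, $v\in C$ and $p\in VI(C,A)$,*

$$\lambda\langle Av,y_n-v\rangle\le\langle d_n,y_n-v\rangle, \tag{4}$$

$$\|z_n-p\|^2\le\|w_n-p\|^2-\|w_n-z_n\|^2, \tag{5}$$

$$\|d_n\|\le2\|w_n-y_n\|\le\frac{4}{1-\lambda L}\|w_n-z_n\|. \tag{6}$$

*Proof* Since $d_n-\lambda Ay_n=(w_n-\lambda Aw_n)-y_n$, inequality (2) gives $\lambda\langle Ay_n,y_n-v\rangle\le\langle d_n,y_n-v\rangle$. Monotonicity yields (4).

Lipschitz continuity gives $\|d_n\|\le2\|w_n-y_n\|$ and

$$\langle d_n,w_n-y_n\rangle\ge(1-\lambda L)\|w_n-y_n\|^2=\theta_n\|d_n\|^2.$$

(If $d_n=0$, the inequality forces $w_n=y_n$, so the equality still holds.) By (4) with $v=p$ and by (1), we have $\langle d_n,y_n-p\rangle\ge0$. Hence $\langle d_n,w_n-p\rangle\ge\theta_n\|d_n\|^2$, and expanding $\|w_n-p-\theta_nd_n\|^2$ gives (5). Finally,

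$$(1-\lambda L)\|w_n-y_n\|^2=\|w_n-z_n\|\,\|d_n\|\le2\|w_n-z_n\|\,\|w_n-y_n\|,$$

which gives the second inequality in (6). □

**Theorem 1** *Under the standing assumptions, the iterates $x_n$ of Algorithm 1 converge in norm to the unique point $p\in VI(C,A)$ with $p=P_{VI(C,A)}f(p)$.*

*Proof* By Lemma 1, $P_{VI(C,A)}\circ f$ is a well-defined contraction, so $p$ exists and is unique. Put

$$u=f(p)-p,\qquad a_n=\|x_n-p\|,\qquad\gamma=\frac{1-\kappa}{2},$$

and

$$J=\{n\ge1:\ a_{n+1}>(1-\gamma\beta_n)a_n\}.$$

The choice of $\alpha_n$ gives $\|w_n-x_n\|\le\epsilon_n$. Together with (5), this yields

$$\|z_n-p\|\le\|w_n-p\|\le a_n+\epsilon_n. \tag{7}$$

**Claim 1.** *For every $n\in J$,*

$$\gamma a_{n+1}^2\le\langle u,x_{n+1}-p\rangle+\frac{\epsilon_n}{\beta_n}a_{n+1}. \tag{8}$$

We use (7), then $1-2\gamma\beta_n\le(1-\gamma\beta_n)^2$ and $n\in J$:

$$\begin{aligned}\|x_{n+1}-p-\beta_nu\|&=\|\beta_n(f(x_n)-f(p))+(1-\beta_n)(z_n-p)\|\\&\le(1-2\gamma\beta_n)a_n+\epsilon_n\\&\le(1-\gamma\beta_n)a_{n+1}+\epsilon_n.\end{aligned}$$

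Pairing $x_{n+1}-p-\beta_nu$ with $x_{n+1}-p$ and applying the Cauchy–Schwarz inequality, we obtain

$$a_{n+1}^2-\beta_n\langle u,x_{n+1}-p\rangle\le(1-\gamma\beta_n)a_{n+1}^2+\epsilon_na_{n+1},$$

which is (8).

**Claim 2.** *If $J$ is infinite, then $a_{n+1}\to0$ as $n\to\infty$ in $J$.*

All bounds and limits in this claim are taken along $J$. By (8), $\gamma a_{n+1}\le\|u\|+\epsilon_n/\beta_n$, and by the definition of $J$, $a_n\le2a_{n+1}$. So $x_{n+1}$, $x_n$ and $f(x_n)$ are bounded, and by (7) so are $w_n$ and $z_n$. It follows that $x_{n+1}-z_n=\beta_n(f(x_n)-z_n)\to0$. Since $a_n-a_{n+1}<\gamma\beta_na_n$, (7) gives

$$0\le\|w_n-p\|-\|z_n-p\|\le\gamma\beta_na_n+\epsilon_n+\|x_{n+1}-z_n\|\to0.$$

Thus $w_n-z_n\to0$ by (5). By (6), $d_n\to0$ and $w_n-y_n\to0$, so also $x_{n+1}-y_n\to0$.

Choose a subsequence along which $\langle u,x_{n+1}-p\rangle$ tends to its upper limit and $x_{n+1}$ converges weakly, say to $z$. Along it, $y_n$ also converges weakly to $z$. Hence $z\in C$, and (4) gives $\langle Av,z-v\rangle\le0$ for all $v\in C$. By Lemma 1, $z\in VI(C,A)$. Applying (2) to $p=P_{VI(C,A)}f(p)$, we get

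$$\limsup_{n\in J}\,\langle u,x_{n+1}-p\rangle=\langle u,z-p\rangle\le0.$$

The claim now follows from (8).

**Claim 3.** *$a_n\to0$.*

For $n\notin J$ we have $a_{n+1}\le e^{-\gamma\beta_n}a_n$. If $J$ is finite, the claim follows from $\sum\beta_n=\infty$. If $J$ is infinite, let $j(n)$ be the largest element of $J$ not exceeding $n$, for $n\ge\min J$. Then $j(n)\to\infty$, and $a_{n+1}\le a_{j(n)+1}\to0$ by Claim 2. □

*Remark 2* An inequality similar to (8) appears in Case 2 of the proof in [16], at indices where $a_{n+1}\ge a_n$. With that threshold, the remaining steps only decrease $a_n$, possibly to a positive limit. This is why a second compactness argument and the lemma of [17] are needed there.

The viscosity step supplies the factor $1-2\gamma\beta_n$, and our threshold divides this gain in two. One half drives $a_n$ to zero outside $J$, and the other half becomes the left side of (8). Moreover, (8) contains no constant that depends on a bound for the iterates, so no such bound has to be proved beforehand.

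## 4 Illustrations

Numerical experiments with the method can be found in [16]. The two examples below can be checked by hand and are not used in the proof. In both, $H=C=\mathbb R$, $L=1$, $\lambda=1/2$, $\kappa=0$, $x_0=x_1=1$, $\epsilon_n=0$ and $\beta_n=(n+1)^{-1/2}$.

*Example 1* Both possibilities in Claim 3 occur. Let $Ax=x$ and $f\equiv c$. Then $p=0$, $\gamma=1/2$, $z_n=x_n/2$ and

$$x_{n+1}=\beta_nc+\tfrac12(1-\beta_n)x_n.$$

If $c=0$, then $a_{n+1}\le a_n/2$, so $J$ is empty. If $c=1$, then $a_{n+1}\ge(n+1)^{-1/2}$. A finite $J$ would force $a_n=O(e^{-\sqrt n})$, so $J$ is infinite.

*Example 2* Let $A=0$ and $f=0$, so that $VI(C,A)=\mathbb R$ and $p=0$. The stopping rule of [16] returns $y_1=1$, which solves (1) but differs from $p$. The identification of the limit in [16] must therefore be read as a statement about runs that do not stop. With the convention of Remark 1, the iteration continues as $x_{n+1}=(1-\beta_n)x_n$ and converges to $p$.

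## 5 Conclusions

We have proved the strong convergence theorem of Thong, Vinh and Cho for solvable, monotone and Lipschitz continuous variational inequalities, with $\lambda\in(0,1/L)$ and parameters satisfying (3). Beyond Minty's lemma and the standard one-step estimates, both proved above, the argument consists of inequality (8) and one passage to a weak limit. Inertia enters only through the bound $\|w_n-x_n\|\le\epsilon_n$, so the same proof applies to any choice of $w_n$ with $\|w_n-x_n\|=o(\beta_n)$.
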